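\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\SPN}{\mathrm{SPN}}
\newcommand{\fde}{\mu^\Box_{\SPN}}
\newcommand{\Was}{\mathcal W}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Quantitative identifiability of the SPN model]{Quantitative Identifiability of the Signal-plus-Noise Random Matrix Model}
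\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayase proved that the free deterministic equivalent of a $p\times d$ signal-plus-noise matrix determines the noise variance and the singular values of the signal. We ask how stably it does so. Assume that the signal, the noise level and the ratio $p/d\ge1$ are bounded. If two such laws are within Wasserstein distance $\delta\le1/2$, then their noise variances differ by $O(\min\{1,d^{4/3}/\log^4(1/\delta)\})$. We give a corresponding bound for the signal, and show that both bounds have the optimal order when $\delta\ge e^{-cd}$. Thus, in the worst case, the noise level becomes visible only at accuracy $\exp(-\Theta(d^{1/3}))$. In contrast, $n$ independent spectra of the random matrix itself determine the noise variance at the minimax rate $n^{-1/4}$, uniformly in $d$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

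Identifiability guarantees that a parameter can be recovered from exact knowledge of a distribution. Data give only approximate knowledge, so estimation depends on the modulus of continuity of the recovery map. For a random matrix model, it also matters how this modulus varies with the size of the matrix.

We study this question for the signal-plus-noise (SPN) model
\[
W_\SPN(A,\sigma)=(A+\sigma Z)^*(A+\sigma Z),
\]
where $A$ is a deterministic $p\times d$ matrix, $p\ge d$, and $Z$ has independent centered Gaussian entries of variance $1/d$. Write $\mu_W$ for the eigenvalue distribution of a self-adjoint matrix $W$. The eigenvalue distribution of $W_\SPN(A,\sigma)$ is approximated by a deterministic law $\fde(A,\sigma)$, its \emph{free deterministic equivalent}. Hayase \cite{hayase-id} proved that
\begin{equation}\label{eq:hayase}
\fde(A,\sigma)=\fde(B,\tau)\iff \mu_{A^*A}=\mu_{B^*B}\ \text{ and }\ \sigma^2=\tau^2 .
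\end{equation}
This is a finite-size phenomenon. If arbitrary limiting laws are allowed for the signal, part of the noise can be moved into the signal, and $\sigma^2$ is lost. So \eqref{eq:hayase} must degenerate as $d\to\infty$. \emph{How accurately must $\fde(A,\sigma)$ be known before it reveals the parameters?}

Fix $K\ge1$ and assume throughout that $d\le p\le Kd$. Let
\[
\mathcal P=\{(A,\sigma)\mid \|A\|\le1,\ |\sigma|\le1\},
\]
where $\|\cdot\|$ is the operator norm. Positive constants $c,C,c_0,\dots$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$. We write $\Was$ for the $1$-Wasserstein distance and $\TV$ for the total variation distance. For $L>0$, set
\[
\omega_1(L)=\min\Big\{1,\frac{d^{4/3}}{L^4}\Big\},\qquad
\omega_2(L)=\frac1L+\min\Big\{1,\frac{d^{2/3}}{L^2}\Big\}.
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $0<\delta\le1/2$ and $L=\log(1/\delta)$.
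\begin{enumerate}
\item If $(A,\sigma),(B,\tau)\in\mathcal P$ and $\Was(\fde(A,\sigma),\fde(B,\tau))\le\delta$, then
\[
|\sigma^2-\tau^2|\le C\omega_1(L),\qquad \Was(\mu_{A^*A},\mu_{B^*B})\le C\omega_2(L).
\]
\item Suppose that $L\le c_0d$. For each of these two inequalities, there is a pair in $\mathcal P$ that satisfies the reverse inequality with $c$ in place of $C$, and whose laws $\fde$ are within $\delta$ in both $\Was$ and $\TV$.
\end{enumerate}
\end{thm}

Letting $\delta\to0$ in (1) gives the nontrivial direction of \eqref{eq:hayase} on $\mathcal P$. By (2), two noise variances that differ by a constant can produce laws at distance $\exp(-cd^{1/3})$. The term $1/L$ in $\omega_2$ is present even when $\sigma=\tau$. So, in the range of (2), an unknown noise level costs only a constant factor in recovering the signal exactly when $L\gtrsim d^{2/3}$. We do not claim sharpness for $\delta<e^{-c_0d}$.

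The theorem gives the minimax rates of the statistical model $\fde$.

\begin{cor}\label{cor:iid}
Let $2\le n\le\frac12e^{c_0d}$. Given $n$ independent draws from $\fde(A,\sigma)$,
\[
\inf_{\hat v}\sup_{\mathcal P}\E|\hat v-\sigma^2|\asymp\omega_1(\log n),\qquad
\inf_{\hat\mu}\sup_{\mathcal P}\E\,\Was(\hat\mu,\mu_{A^*A})\asymp\omega_2(\log n).
\]
\end{cor}

The eigenvalues of $W_\SPN$ are not independent draws, and their joint law behaves very differently.

\begin{thm}\label{thm:spectra}
Let $n\ge1$. Given the spectra of $n$ independent copies of the real or complex matrix $W_\SPN(A,\sigma)$,
\[
\inf_{\hat v}\sup_{\mathcal P}\E|\hat v-\sigma^2|\asymp n^{-1/4}.
\]
The rate is attained by an estimator that uses only the $n$ traces.
\end{thm}

Thus, for large $d$, learning $\sigma^2$ to a small fixed accuracy takes $\exp(\Theta(d^{1/3}))$ draws from the free deterministic equivalent, but only a bounded number of spectra. The usable information about $\sigma^2$ lies in the fluctuations that the deterministic equivalent discards.

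The proof of Theorem~\ref{thm:main} has an analytic part and a part based on equal-weight quadrature. The exponents arise as follows. The top eigenvalue of $B^*B$ carries mass at least $1/d$. At an edge of order one, noise of variance $\eps$ spreads the top $1/d$ of the mass over a length at least of order $\sqrt\eps\,d^{-2/3}$, whatever the signal. A polynomial of degree $N$ resolves the length $N^{-2}$ at an endpoint. Hence about $d^{1/3}\eps^{-1/4}$ moments detect the extra noise, and each moment costs a constant factor in accuracy.

\section{Related Works}

Free deterministic equivalents are due to Speicher and Vargas \cite{SV}. Hayase used them for estimation in \cite{hayase-cnl} and proved \eqref{eq:hayase} in \cite{hayase-id}. That proof first cancels the common part of the noise, and then shows that a noisy law cannot be the law of a noiseless matrix. Our proof of Theorem~\ref{thm:main}(1) keeps this division, but needs a different, quantitative argument for each step.

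Free deconvolution with known noise is studied in \cite{RD,ATV,MNPRT}. Ying \cite{Ying} gives a numerical method for sparse spectra and an unknown noise level in the deformed Wigner and Wishart models. For Gaussian mixtures with unknown variance, see Wu and Yang \cite{WY}. We know of no earlier stability estimate for \eqref{eq:hayase}. The relation between moments and $\Was$ behind the term $1/L$ is standard; see Kong and Valiant \cite{KV}.

Equal-weight quadrature of degree $N$ for the semicircle weight needs order $N^3$ nodes \cite{Kuijlaars}. Gilboa and Peled \cite{GP}, building on Kane \cite{Kane}, treat all doubling weights. We use their existence theorem, and our test polynomial is built from a power of the Fej\'er kernel, as in their lower bound. SPN laws can have many gaps and need not be doubling. We replace doubling by a bound on the density in terms of the tail mass (Lemma~\ref{lem:tail}). It may be compared with Biane's bound \cite{Biane} for semicircular convolutions, which involves the distance to the complement of the support. Linear interpolation of the initial law, as in Lemma~\ref{lem:smooth}, is used for semicircular convolutions in \cite[Section~4.2]{CL}.

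The proof of Theorem~\ref{thm:spectra} expands a likelihood ratio in invariant polynomials, a technique familiar from orbit recovery \cite{BBKNPW}.

\section{Preliminary}

\subsection{The Model and the Noise Semigroup}

Let $\K=\R$ or $\C$, and accordingly $\beta=1$ or $2$. The matrix $A$ has entries in $\K$, and the $\beta pd$ real coordinates of $Z$ are independent with law $N(0,1/(\beta d))$. Set $q=p/d$. We write $m_k(\mu)$ for the $k$-th moment of $\mu$ and $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$ for its Cauchy transform.

\begin{defn}
Let $Z^\Box$ be a $p\times d$ matrix of $*$-free circular elements of variance $1/d$. Then $\fde(A,\sigma)$ is the distribution of $(A+\sigma Z^\Box)^*(A+\sigma Z^\Box)$ under the normalized trace.
\end{defn}

\begin{defn}
Let $\mu$ be a compactly supported probability measure on $[0,\infty)$ and let $t\ge0$. Take uniformly bounded $kp\times kd$ matrices $A_k$ with $\mu_{A_k^*A_k}\to\mu$, and Gaussian matrices $Z_k$ with entries of variance $1/(kd)$. We denote by $\Phi_t\mu$ the limiting eigenvalue distribution of $(A_k+\sqrt tZ_k)^*(A_k+\sqrt tZ_k)$.
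\end{defn}

The limit exists almost surely and depends only on $\mu,t,q$ \cite{DS1}. Taking $A_k=A\otimes I_k$ and using asymptotic freeness \cite{Voi} gives the first identity below. Adding independent Gaussian matrices gives the second, and taking the trace gives the third:
\begin{equation}\label{eq:semigroup}
\fde(A,\sigma)=\Phi_{\sigma^2}\mu_{A^*A},\qquad \Phi_s\Phi_t=\Phi_{s+t},\qquad m_1(\Phi_t\mu)=m_1(\mu)+qt .
\end{equation}
By Weyl's inequality, $y\sim\mu$ and $x\sim\Phi_t\mu$ can be coupled so that
\begin{equation}\label{eq:coupling}
|\sqrt x-\sqrt y|\le(1+\sqrt q)\sqrt t .
\end{equation}
In particular, the laws $\fde$ with parameters in $\mathcal P$ are supported in $[0,R]$, where $R=(2+\sqrt K)^2$, and $\Was\le R\cdot\TV$ for them. By the rank inequality, $s\mapsto\Phi_t((1-s)\mu_0+s\mu_1)$ is weakly continuous.

We use the following results of Dozier and Silverstein; see also \cite[Sections~1 and~2.1]{Cap}.

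\begin{prop}[\cite{DS1,DS2}]\label{prop:DS}
Let $t>0$, $\nu=\Phi_t\mu$, $G=G_\nu$ and $g=G_\mu$. For $z\in\C^+$, set
\[
b(z)=1-tG(z),\qquad w(z)=zb(z)^2-(q-1)t\,b(z).
\]
Then $G(z)=b(z)g(w(z))$. The function $G$ extends continuously to $\C^+\cup(\R\setminus\{0\})$. The measure $\nu$ has no atom at $0$, and it has the continuous density $\rho=-\pi^{-1}\im G$ on $(0,\infty)$.
\end{prop}

The equation can be written as $1/b=1+tg(w)$. Since $\im b>0$, it forces $w(z)\in\C^+$. It also gives
\begin{equation}\label{eq:psi}
\psi(w(z))=z,\quad\text{where}\quad \psi(w)=w(1+tg(w))^2+(q-1)t(1+tg(w)).
\end{equation}

\subsection{Polynomials and Quadrature}

A polynomial of degree $N$ that is bounded by $1$ on $[0,1]$ is bounded by $6^N$ on the unit circle, by the Bernstein--Walsh inequality. So its coefficients are at most $6^N$ in modulus.

The \emph{angle variable} $\theta\in[0,\pi]$ of an interval $J=[x_0-h,x_0+h]$ is defined by $x=x_0+h\cos\theta$.

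\begin{prop}[{\cite[Corollary~4.2]{GP}}]\label{prop:quad}
Let $N\ge1$, $\gamma>0$, and let $\nu$ be a probability measure on $J$. Suppose that, in the angle variable, $\nu\ge\gamma\,d\theta$ on $[\frac1{8N},\pi-\frac1{8N}]$. If $d\ge4N/\gamma$, then there are $x_1,\dots,x_d\in J$, not necessarily distinct, such that $\frac1d\sum_i\delta_{x_i}$ and $\nu$ have the same first $N$ moments.
\end{prop}

This is the case $\eta=1/2$ of the cited result, which is stated for measures with a density. For general $\nu$, approximate the singular part weakly by densities and pass to a convergent subsequence of nodes. We call $\frac1d\sum_i\delta_{x_i}$ a \emph{quadrature of degree $N$} for $\nu$. If $J\subseteq[0,1]$, it equals $\mu_{A^*A}$ for a real $p\times d$ matrix with $\|A\|\le1$.

\section{Quantitative Identifiability}

\subsection{Repeated Spectra}

We begin with Theorem~\ref{thm:spectra}, whose proof is short and independent of the rest.

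\begin{proof}[Proof of Theorem~\ref{thm:spectra}]
Set $D=\beta pd$.

\emph{Upper bound.} We may assume $n\ge2$. Let $Y=p^{-1}\Tr W_\SPN(A,\sigma)$ and $a=p^{-1}\Tr A^*A\le1$. Then $Y$ is a scaled noncentral $\chi^2$ variable, and
\[
m:=\E Y=a+\sigma^2,\qquad V:=\tfrac D2\Var Y=\sigma^4+2a\sigma^2=m^2-a^2 .
\]
Hence $\sigma^2=m-\sqrt{m^2-V}$. Let $\hat m$ be the sample mean of $Y$, let $\hat V$ be $D/2$ times the unbiased sample variance, and set $\hat v=\hat m-\sqrt{(\hat m^2-\hat V)_+}$. Since $Y$ is a quadratic polynomial in Gaussian variables, $\E(Y-m)^4\le C(\Var Y)^2$. So $\E|\hat m-m|^2$ and $\E|\hat V-V|^2$ are $O(1/n)$. The upper bound follows from
\[
|\hat v-\sigma^2|\le|\hat m-m|+|\hat m^2-m^2|^{1/2}+|\hat V-V|^{1/2}.
\]

\emph{Lower bound.} Identify $M_{p,d}(\K)$ with $\R^D$, with Euclidean norm $|\cdot|$. Then $\xi=\sqrt{\beta d}\,Z$ is standard Gaussian. For $X\in\R^D$ and $0<s\le1/2$, let $P_X$ and $P$ be the laws of the singular values of $\sqrt sX+\sqrt{1-s}\,\xi$ and of $\xi$.

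The functions of the singular values are the functions invariant under left and right multiplication by orthogonal (resp.\ unitary) matrices. The invariant polynomials are generated by the $\Tr(X^*X)^k$. Thus the odd Wiener chaoses contain no nonzero invariants. The invariants in the chaos of order $2j$ have dimension at most the number of partitions of $j$, hence at most $2^j$. Let $Q_j$ be the sum of the squares of an orthonormal basis of this space. Then
\[
\E Q_j(\xi)\le2^j,\qquad Q_1(X)=(|X|^2-D)^2/(2D).
\]
For $e$ in the chaos of order $2j$, Mehler's formula gives $\E\,e(\sqrt sX+\sqrt{1-s}\,\xi)=s^je(X)$. The density $dP_X/dP$ is bounded, so Parseval's identity yields
\[
\chi^2(P_X\|P)=\sum_{j\ge1}s^{2j}Q_j(X).
\]

Let $\bar Q_j(r)$ be the average of $Q_j$ over the sphere $|X|^2=r$. It is a polynomial in $r$ of degree at most $2j$, nonnegative for $r\ge0$. By Stirling's formula, the density of $(|\xi|^2-D)/\sqrt D$ on $[-\frac12,\frac12]$ is bounded below uniformly in $D$. Nikolskii's inequality therefore gives
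\[
\bar Q_j(D)\le Cj^2\int_{-1/2}^{1/2}\bar Q_j(D+y\sqrt D)\,dy\le Cj^2\,\E Q_j(\xi)\le Cj^22^j .
\]
Take $X$ uniform on the sphere $|X|^2=D$. Then $Q_1(X)=0$, so $\E\chi^2(P_X\|P)\le Cs^4$. Also $\E\|X\|^2=\E\|\xi\|^2\le Cp$. By Markov's inequality, some $X$ satisfies both $\chi^2(P_X\|P)\le Cs^4$ and $\|X\|^2\le Cp$.

Let $s=cn^{-1/4}$ with $c$ small, and let $A=\sqrt{s/(\beta d)}\,X$. Then $(A,\sqrt{1-s})$ and $(0,1)$ belong to $\mathcal P$, and their noise variances differ by $s$. The $\chi^2$-divergence between the corresponding laws of $n$ spectra is at most $(1+Cs^4)^n-1\le1$, so their total variation distance is at most $1/2$. Le Cam's two-point bound finishes the proof.
\end{proof}

\subsection{The Free Deterministic Equivalent}

We turn to Theorem~\ref{thm:main}. It rests on two key lemmas, Lemmas~\ref{lem:key1} and~\ref{lem:key2}, and its proof is completed in Section~\ref{sssec:proof}. Both lemmas involve the quantity
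\[
M=M(d,\eps)=d^{1/3}\eps^{-1/4}.
\]

\subsubsection{Analytic Part}\hfill

We keep the notation of Proposition~\ref{prop:DS}. All logarithms are principal.

\begin{lem}\label{lem:potential}
Let
\[
S(z,b)=\int\log\big(zb^2-(q-1)tb-y\big)\,\mu(dy)+\frac zt(1-b)^2+(q-1)(1-b+\log b).
\]
For $z\in\C^+$ we have $\partial_bS(z,b(z))=0$ and $\int\log(z-x)\,\nu(dx)=S(z,b(z))$.
\end{lem}

\begin{proof}
At $b=b(z)$ we have $g(w)=(1-b)/(tb)$. Hence
\begin{align*}
\partial_bS&=g(w)\big(2zb-(q-1)t\big)-\frac{2z}t(1-b)+(q-1)\frac{1-b}b=0,\\
\partial_zS&=g(w)b^2+\frac{(1-b)^2}t=G(z).
\end{align*}
So both sides of the claimed identity have derivative $G$. Both equal $\log z+o(1)$ as $z\to i\infty$.
\end{proof}

\begin{lem}\label{lem:boundary}
Let $x>0$ and $\rho(x)>0$. Then $w=w(x)\in\C^+$, and with $b=b(x)$,
\[
\pi\rho(x)=|b|^2|\im g(w)|,\qquad tx|b|^2\int\frac{\mu(dy)}{|w-y|^2}\le1,\qquad |1-b|\le\sqrt{t/x}.
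\]
\end{lem}

\begin{proof}
For $z\in\C^+$ we have
\[
zb=\frac wb+(q-1)t=w+qt+t\int\frac y{w-y}\,\mu(dy),
\]
so $\im(zb)\le\im w$. Letting $z\to x$ gives $\im w\ge\pi tx\rho(x)>0$. Thus $1/b=1+tg(w)$ also holds at $x$, and its imaginary part is the first claim. Since $|\im g(w)|=\im w\int|w-y|^{-2}\mu(dy)$, the bound on $\im w$ gives the second claim. The third follows from $1-b=tb\,g(w)$ and the Cauchy--Schwarz inequality.
\end{proof}

The next estimate limits how much mass can lie near the top of the spectrum. It is uniform in the signal.

\begin{lem}\label{lem:tail}
For every $\mu$ and every $x\ge100qt$,
\[
\rho(x)\le\frac{\nu((x,\infty))^{1/3}}{\sqrt{tx}} .
\]
\end{lem}

\begin{proof}
Assume $\rho(x)>0$. Write $b(x)=re^{i\phi}$ with $0<\phi<\pi$, and set
\[
\theta(y)=\arg(w(x)-y)\in(0,\pi),\qquad \kappa=2xr/t,\qquad \kappa'=\kappa\cos\phi-q+1 .
\]
Then $\im w=tr\kappa'\sin\phi$. Multiplying $g(w)=(r^{-1}e^{-i\phi}-1)/t$ by $\im w$ gives $\int e^{-i\theta}\sin\theta\,d\mu=\kappa'\sin\phi\,(e^{-i\phi}-r)$, that is,
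\begin{equation}\label{eq:angles}
\int\sin^2\theta\,d\mu=\kappa'\sin^2\phi,\qquad
\int\sin\theta\cos\theta\,d\mu=\kappa'\sin\phi\,(\cos\phi-r).
\end{equation}
Taking imaginary parts in Lemma~\ref{lem:potential} and letting $z\to x$, we get
\[
\pi\nu((x,\infty))=\int\theta\,d\mu-\kappa\sin\phi\,(1-r\cos\phi)+(q-1)(\phi-r\sin\phi).
\]
Let $\chi(\theta)=\theta-\sin\theta\cos\theta$. By the second identity in \eqref{eq:angles}, this becomes
\[
\pi\nu((x,\infty))=\int\chi(\theta)\,d\mu+(q-1)\chi(\phi)-\kappa\sin^3\phi .
\]
Now $\chi(\theta)=\int_0^\theta2\sin^2u\,du\ge\frac23\sin^3\theta\ge0$ on $[0,\pi]$. Jensen's inequality and the first identity in \eqref{eq:angles} give
\[
\pi\nu((x,\infty))\ge\big(\tfrac23\kappa'^{3/2}-\kappa\big)\sin^3\phi .
\]
By Lemma~\ref{lem:boundary}, $|1-b|\le0.1$. So $0.9\le r\le1.1$, $\cos\phi\ge0.99$, $\kappa\ge180q$ and $\kappa'\ge0.98\kappa$. Hence the bracket is at least $\frac12\kappa^{3/2}$. Finally, $r\sin\phi=\pi t\rho(x)$, so $\kappa\sin^2\phi\ge\pi^2tx\rho(x)^2$. Therefore $\nu((x,\infty))\ge\frac{\pi^2}2(tx)^{3/2}\rho(x)^3$.
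\end{proof}

The next two lemmas compare closeness of moments before adding noise with closeness of laws afterwards.

\begin{lem}\label{lem:deconv}
Let $\mu_0,\mu_1$ be probability measures on $[0,R]$ and let $0\le t\le1$. Then
\[
|m_k(\mu_0)-m_k(\mu_1)|\le C^k\,\Was(\Phi_t\mu_0,\Phi_t\mu_1),\qquad k\ge1.
\]
\end{lem}

\begin{proof}
Let $g_j,G_j,\psi_j$ correspond to $\mu_j$. For large $|w|$ we have $\psi_j(w)=w+O(1)$. By \eqref{eq:psi} and analytic continuation, $G_j(\psi_j)=g_j/(1+tg_j)$ for $|w|\ge R_1$, where $R_1$ is a large constant. On $|w|=R_1$,
\[
\frac{g_0-g_1}{(1+tg_0)(1+tg_1)}=(G_0-G_1)(\psi_0)+\big(G_1(\psi_0)-G_1(\psi_1)\big).
\]
The left side has modulus at least $|g_0-g_1|/2$. The first term on the right has modulus at most $\Was(\Phi_t\mu_0,\Phi_t\mu_1)$. The second has modulus at most
\[
CR_1^{-2}|\psi_0-\psi_1|\le CR_1^{-1}|g_0-g_1|,
\]
with $C$ independent of $R_1$. So, for $R_1$ large, $|g_0-g_1|\le4\Was(\Phi_t\mu_0,\Phi_t\mu_1)$ on the circle. Cauchy's formula gives the claim.
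\end{proof}

\begin{lem}\label{lem:smooth}
There is $\ell\in(0,1/24]$, depending only on $K$, with the following property. If two probability measures $\mu_0,\mu_1$ on $[0,3\ell]$ have the same first $N$ moments and $\frac12\le t\le1$, then $\TV(\Phi_t\mu_0,\Phi_t\mu_1)\le C2^{-N}$.
\end{lem}

\begin{proof}
Let $g_s,G_s,w_s,\psi_s$ correspond to $\mu_s=(1-s)\mu_0+s\mu_1$. Uniformly for $|w|\ge1/5$,
\[
\psi_s(w)=w+(q+1)t+qt^2/w+O(\ell).
\]
The error is analytic, and it is real on the real axis. Hence on the upper half of the circle $|w|=1/4$, for $\ell$ small,
\[
\im\psi_s(w)=(1-16qt^2+O(\ell))\im w<0 .
\]
By \eqref{eq:psi}, the connected unbounded set $w_s(\C^+)\subseteq\C^+$ avoids this half circle. So $|w_s(z)|>1/4$ on $\C^+$.

For $\ell$ small, Rouch\'e's theorem shows that $\psi_s'$ has exactly two zeros $u_s^\pm$ in $|w|\ge1/4$. They are simple and close to $\pm t\sqrt q$. On this region,
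\[
|\psi_s'(w)|\ge c\min\{1,|w-u_s^+|,|w-u_s^-|\},\qquad
|\psi_s(w)-\psi_s(u_s^\pm)|\le C|w-u_s^\pm|^2 .
\]
Since $\psi_s'(w_s(z))w_s'(z)=1$, we obtain
\begin{equation}\label{eq:wprime}
|w_s'(z)|\le C\Big(1+\sum_\pm|z-\psi_s(u_s^\pm)|^{-1/2}\Big).
\end{equation}

The point $w_s(z)$ is continuous in $(s,z)$, hence smooth by the implicit function theorem. As $\partial_bS=0$, Lemma~\ref{lem:potential} gives
\[
\partial_s\int\log(z-x)\,\Phi_t\mu_s(dx)=\int\log(w_s(z)-y)\,(\mu_1-\mu_0)(dy).
\]
Differentiating in $z$ yields $\partial_sG_s(z)=w_s'(z)\,(g_1-g_0)(w_s(z))$. For $|w|\ge1/4$,
\[
|g_1(w)-g_0(w)|\le\sum_{k>N}8^{-k}4^{k+1}=4\cdot2^{-N}.
\]
Together with \eqref{eq:wprime}, this gives $\int_{-1}^{R+1}|G_1-G_0|(x+i\eta)\,dx\le C2^{-N}$ for every $\eta>0$. The claim follows by Stieltjes inversion.
\end{proof}

\subsubsection{Quadrature Part}\hfill

The first key lemma says that no $p\times d$ matrix can imitate noise of variance $\eps$ for more than $CM$ moments, even approximately.

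\begin{lem}\label{lem:key1}
Let $0<\eps\le1$ and $\|B\|\le1$, and let $\mu$ be a compactly supported probability measure on $[0,\infty)$. Then there is $1\le k\le CM$ such that
\[
|m_k(\mu_{B^*B})-m_k(\Phi_\eps\mu)|\ge e^{-CM}.
\]
\end{lem}

\begin{proof}
Let $y_*=\|B\|^2$. If $y_*\le q\eps/2$, then by \eqref{eq:semigroup} the first moments differ by at least $\eps/2\ge M^{-4}/2$, which suffices. So assume $y_*>q\eps/2$.

Let $\alpha$ and $\lambda$ be the images of $\mu_{B^*B}$ and $\Phi_\eps\mu$ under $x\mapsto x/y_*$. Then $\alpha$ is supported in $[0,1]$ and $\alpha(\{1\})\ge1/d$. Set
\[
H(x)=\lambda((x,\infty)),\qquad h=H(1),\qquad \Lambda=20\sqrt{y_*/\eps}\ge14 .
\]
Write $\Phi_\eps\mu=\Phi_t(\Phi_{\eps-t}\mu)$ with $t=\eps/400$. Since $y_*/2\ge100qt$, Lemma~\ref{lem:tail} shows that
\begin{equation}\label{eq:lip}
H^{2/3}\text{ is $\Lambda$-Lipschitz on }[1/2,\infty).
\end{equation}
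Consequently
\begin{equation}\label{eq:growth}
H(1-s)\le2h+2(\Lambda s)^{3/2},\qquad s\ge0,
\end{equation}
the case $s>1/2$ being trivial.

Let $N=\lceil17d^{1/3}\Lambda^{1/2}\rceil$ and $a=\Lambda^{3/2}N^{-3}\le1/(4913d)$. With $T_N$ the Chebyshev polynomial, define
\[
F(x)=\frac{1-T_N(2x-1)}{2N^2(1-x)},\qquad f(x)=\big(1+N^2(1-x)\big)F(x)^3 .
\]
Then $f$ is a polynomial of degree less than $3N$, and $f(1)=1$. We have
\[
F(1-\sin^2\theta)=\frac{\sin^2N\theta}{N^2\sin^2\theta},\qquad
F(1+\sinh^2\theta)=\frac{\sinh^2N\theta}{N^2\sinh^2\theta}.
\]
The first formula gives $0\le f(1-s)\le2\min\{1,(N^2s)^{-2}\}$ for $0\le s\le1$. Hence $\int f\,d\alpha\ge1/d$. By \eqref{eq:growth},
\[
\int_{[0,1]}f\,d\lambda\le2\int_1^\infty2r^{-3}H(1-rN^{-2})\,dr\le4h+16a .
\]
By the second formula, $F$ is increasing on $[1,\infty)$, and $F(1+N^{-2})\le\sinh^21$. So $f\le3$ on $[1,1+N^{-2}]$, $f\le0$ beyond $1+N^{-2}$, and $f\le-14$ beyond $1+15N^{-2}$. Thus
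\[
\int f\,d\lambda\le7h+16a-14H(1+15N^{-2}).
\]
If $H(1+15N^{-2})\ge h/2$, the right side is at most $16a$. Otherwise \eqref{eq:lip} gives $(1-2^{-2/3})h^{2/3}\le15\Lambda N^{-2}$, so $h\le302a$ and the right side is at most $2130a$. In both cases,
\[
\int f\,d\alpha-\int f\,d\lambda\ge\frac1{2d}.
\]

The coefficients of $f$ are at most $2\cdot6^{3N}$ in modulus. So for some $1\le k\le3N$,
\[
|m_k(\mu_{B^*B})-m_k(\Phi_\eps\mu)|\ge\frac{y_*^{3N}}{12Nd\,6^{3N}} .
\]
Finally, $N\le81My_*^{1/4}$, $d\le M^3$, and $y^{1/4}\log(1/y)$ is bounded on $(0,1]$. Hence $k\le CM$ and the right side is at least $e^{-CM}$.
\end{proof}

\subsubsection{An Extremal Signal}\hfill

To see that Lemma~\ref{lem:key1} is sharp, we need a signal whose noisy law has a quadrature of high degree. Fix $\ell$ as in Lemma~\ref{lem:smooth}. Let $I=[\ell,2\ell]$, let $\mu_{\mathrm{arc}}$ be the arcsine law on $I$, and set
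\[
\mu_*=\tfrac13(\delta_\ell+\delta_{2\ell}+\mu_{\mathrm{arc}}).
\]
The atoms make the edges of $\Phi_\eps\mu_*$ as steep as Lemma~\ref{lem:tail} permits, up to a constant. The arcsine part keeps the density large between them.

\begin{lem}\label{lem:profile}
There is $\eps_0\in(0,1/2]$ such that the following holds for $0<\eps\le\eps_0$. The support of $\nu=\Phi_\eps\mu_*$ is an interval $[E_-,E_+]\subseteq[0,3\ell]$, with $E_+-2\ell\asymp\ell-E_-\asymp\sqrt\eps$. For $x\in(E_-,E_+)$ and $\Delta=\min\{E_+-x,x-E_-\}$,
\begin{equation}\label{eq:profile}
\rho(x)\ge c\min\{\eps^{-3/4}\Delta^{1/2},\Delta^{-1/2}\}.
\end{equation}
Moreover, $\int(x-2\ell)_+\,\nu(dx)\ge c\sqrt\eps$.
\end{lem}

\begin{proof}
We use Proposition~\ref{prop:DS} with $t=\eps$, and take $\eps_0$ small.

\emph{Step 1: location of $w$.} By \eqref{eq:coupling}, the open set $\Omega=\{\rho>0\}$ lies within $C\sqrt\eps$ of $I$. Let $x\in\Omega$ and $w=w(x)=u+iv$. By Lemma~\ref{lem:boundary}, $b=1+O(\sqrt\eps)$. Hence
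\begin{equation}\label{eq:v}
|w-x|\le C\sqrt\eps,\qquad v=\pi\eps\rho(x)\big(2x\re b-(q-1)\eps\big)\asymp\eps\rho(x).
\end{equation}
The same lemma gives $\int|w-y|^{-2}\mu_*(dy)\le C/\eps$. Because of the atoms, there are constants $c_1<C_1$ with
\begin{equation}\label{eq:location}
\min\{|w-\ell|,|w-2\ell|\}\ge2c_1\sqrt\eps,\qquad \dist(w,I)\le C_1\sqrt\eps .
\end{equation}
The Cauchy transform of $\mu_{\mathrm{arc}}$ is $((w-\ell)(w-2\ell))^{-1/2}$. If $u\in I$, its argument lies in $[-3\pi/4,-\pi/4]$. So Lemma~\ref{lem:boundary} gives
\begin{equation}\label{eq:bulk}
\rho(x)\ge c\,|(w-\ell)(w-2\ell)|^{-1/2}\qquad\text{if }u\in I.
\end{equation}

\emph{Step 2: the map $\psi$.} For bounded $w\notin I$ at distance at least $c_1\sqrt\eps/2$ from $\ell$ and $2\ell$, the arcsine part of $g$ is $O(\eps^{-1/4})$. Thus
\begin{equation}\label{eq:expansion}
\psi(w)=w+\frac{2\eps}3\Big(\frac\ell{w-\ell}+\frac{2\ell}{w-2\ell}\Big)+O(\eps^{3/4}).
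\end{equation}
Let $J_+=2\ell+\sqrt\eps\,[c_1,C_1]$ and $J_-=\ell-\sqrt\eps\,[c_1,C_1]$. Then $\psi-2\ell\asymp\sqrt\eps$ on $J_+$, and $\ell-\psi\asymp\sqrt\eps$ on $J_-$. When $\re w\in J_\pm$ and $|\im w|\le1$, Cauchy's estimate shows that the error in \eqref{eq:expansion} has second derivative $O(\eps^{-1/4})$. Therefore $|\psi''(w)|\le C\eps^{-1/2}$ for such $w$, and $\pm\psi''>0$ on $J_\pm$.

\emph{Step 3: the support.} Let $x\in\Omega$ tend to $x_0\in\partial\Omega$. Then $\rho(x)\to0$. So $v\to0$ by \eqref{eq:v}, and eventually $u\notin I$ by \eqref{eq:bulk}. By \eqref{eq:location}, $w(x_0)\in J_-\cup J_+$. Since $\psi(u+iv)=x$ is real and $v>0$, we get $\psi'(w(x_0))=0$ and $\psi(w(x_0))=x_0$. Each of $J_\pm$ contains at most one critical point of $\psi$. So the nonempty bounded open set $\Omega$ has exactly two boundary points, and
\[
\Omega=(E_-,E_+),\qquad E_+=\min_{J_+}\psi,\qquad E_-=\max_{J_-}\psi .
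\]
The estimates for $E_\pm$ now follow from Step 2.

\emph{Step 4: the density.} Let $x\in\Omega$. Suppose first that $u\in I$, and take real parts in \eqref{eq:expansion}. The term of the nearer atom is $O(\sqrt\eps)$ and points towards the middle of $I$. The term of the other atom is $O(\eps)$. Hence $\dist(x,I)\le C\eps^{3/4}$, and so $\Delta\ge c\sqrt\eps$. Then $\min\{|w-\ell|,|w-2\ell|\}\le\Delta+C\sqrt\eps\le C\Delta$, and \eqref{eq:bulk} gives $\rho(x)\ge c\Delta^{-1/2}$.

Suppose next that $u>2\ell$. We claim that $E_+-x\le Cv^2\eps^{-1/2}$. If $v>c_1\sqrt\eps$, this holds because $E_+-x\le C\sqrt\eps$. Otherwise $u\in J_+$ by \eqref{eq:location}, and Taylor's formula gives
\[
x=\re\psi(u+iv)\ge\psi(u)-Cv^2\eps^{-1/2}\ge E_+-Cv^2\eps^{-1/2}.
\]
This proves the claim. With \eqref{eq:v}, it yields
\begin{equation}\label{eq:edge}
\rho(x)\ge c\eps^{-3/4}(E_+-x)^{1/2}.
\end{equation}
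The case $u<\ell$ is symmetric, so \eqref{eq:profile} follows.

Finally, let $(2\ell+E_+)/2\le x<E_+$. Then $\dist(x,I)\ge c\sqrt\eps$, so $u>2\ell$ and \eqref{eq:edge} applies. Hence this interval has $\nu$-mass at least $c$, which proves the last assertion.
\end{proof}

\subsubsection{Second Key Lemma}\hfill

\begin{lem}\label{lem:key2}
There is $d_0$, depending only on $K$, such that the following holds for $d\ge d_0$ and $d^{-8/3}\le\eps\le\eps_0$. Let $\sigma^2=\frac12+\eps$ and $\tau^2=\frac12$. Then there are $A,B$ of norm at most $1$ with
\[
\TV\big(\fde(A,\sigma),\fde(B,\tau)\big)\le Ce^{-cM},\qquad
\Was(\mu_{A^*A},\mu_{B^*B})\ge c\sqrt\eps .
\]
\end{lem}

\begin{proof}
Let $\nu=\Phi_\eps\mu_*$ and $N=\lfloor c_2M\rfloor$, where we first choose $c_2$ small and then $d_0$ large. Note that $d^{1/3}\le M\le d$.

In the angle variable of $[E_-,E_+]$ we have $\Delta\asymp\sin^2\theta$ and $|dx/d\theta|\asymp\sin\theta$. So \eqref{eq:profile} reads
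\[
\nu\ge c\min\{\eps^{-3/4}\sin^2\theta,1\}\,d\theta .
\]
In Proposition~\ref{prop:quad} we may thus take $\gamma=c\min\{\eps^{-3/4}N^{-2},1\}$, and
\[
4N/\gamma\le C\max\{\eps^{3/4}N^3,N\}\le Cc_2d\le d .
\]
Hence $\nu$ has a quadrature $\mu_{B^*B}$ of degree $N$ supported in $[E_-,E_+]$. In the angle variable of $I$ we have $\mu_*\ge d\theta/(3\pi)$. So $\mu_*$ has a quadrature $\mu_{A^*A}$ of degree $N$ supported in $I$.

By Lemma~\ref{lem:smooth}, both $\fde(A,\sigma)$ and $\fde(B,\tau)$ are within $C2^{-N}$ in total variation of $\Phi_{\sigma^2}\mu_*=\Phi_{\tau^2}\nu$. This proves the first inequality.

Let $\varphi(x)=(x-2\ell)_+$. In the angle variable of $[E_-,E_+]$, it vanishes unless $\theta\le C\eps^{1/4}$. So it is $C\eps^{1/4}$-Lipschitz in $\theta$. By Jackson's theorem, a polynomial in $x$ of degree $N$ approximates $\varphi$ on $[E_-,E_+]$ with error at most $C\eps^{1/4}/N\le C\sqrt\eps\,d^{-1/3}$. By Lemma~\ref{lem:profile},
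\[
\int\varphi\,d\mu_{B^*B}\ge\int\varphi\,d\nu-C\sqrt\eps\,d^{-1/3}\ge c\sqrt\eps
\]
for $d\ge d_0$. Since $\varphi$ is $1$-Lipschitz and $\int\varphi\,d\mu_{A^*A}=0$, the second inequality follows.
\end{proof}

\subsubsection{Proof of the Stability Theorem}\label{sssec:proof}\hfill

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) We may assume that $\eps=\sigma^2-\tau^2\ge0$. Let $\nu=\Phi_\eps\mu_{A^*A}$, so that $\Phi_{\tau^2}\nu=\fde(A,\sigma)$. By Lemma~\ref{lem:deconv},
\begin{equation}\label{eq:moments}
|m_k(\nu)-m_k(\mu_{B^*B})|\le C^k\delta,\qquad k\ge1 .
\end{equation}
If $\eps>0$, Lemma~\ref{lem:key1} then gives $\delta\ge e^{-CM}$, that is, $L\le Cd^{1/3}\eps^{-1/4}$. Since also $\eps\le1$, we get $\eps\le C\omega_1(L)$.

By \eqref{eq:coupling}, $\Was(\mu_{A^*A},\nu)\le C\sqrt\eps\le C\sqrt{\omega_1(L)}$. By Jackson's theorem, a $1$-Lipschitz function on $[0,R]$ vanishing at $0$ is within $C/N$ of a polynomial of degree $N$. The coefficients of this polynomial are at most $C6^N$ in modulus. So \eqref{eq:moments} gives
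\[
\Was(\nu,\mu_{B^*B})\le C/N+C^N\delta,\qquad N\ge1 .
\]
For $N=\lceil cL\rceil$ with $c$ small, this is at most $C/L$. The triangle inequality completes the proof of (1).

(2) Let $\eps=c_3\omega_1(L)$ with $c_3\le\eps_0$. Then $M\ge c_3^{-1/4}L$. Since $L\ge\log2$, we can fix $c_3$ so small that the bound $Ce^{-cM}$ of Lemma~\ref{lem:key2} is at most $\delta/R$. If $c_0$ is small, then $\log2\le L\le c_0d$ forces $d\ge d_0$ and $\eps\ge d^{-8/3}$. So Lemma~\ref{lem:key2} gives a pair whose laws are within $\delta$ in both distances, with
\[
|\sigma^2-\tau^2|=c_3\omega_1(L),\qquad \Was(\mu_{A^*A},\mu_{B^*B})\ge c\sqrt{\omega_1(L)} .
\]

It remains to obtain the term $1/L$. Let $N=\lceil C_2L\rceil$, with $C_2$ so large that the bound $C2^{-N}$ of Lemma~\ref{lem:smooth} is at most $\delta/R$. In the angle variable of $I$, consider
\[
\lambda_\pm=\big(1\pm\tfrac12\cos(N+1)\theta\big)\frac{d\theta}\pi .
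\]
These measures have the same first $N$ moments. If $c_0$ is small, they have quadratures $\mu_{A^*A}$ and $\mu_{B^*B}$ of degree $N+3$. Then $\fde(A,1)$ and $\fde(B,1)$ are within $\delta$ in both distances. The function $\sin^2\theta\cos(N+1)\theta$ is a polynomial in $x$ of degree $N+3$. It is $CN$-Lipschitz on $I$, and its integral against $\lambda_+-\lambda_-$ is $1/4$. Hence $\Was(\mu_{A^*A},\mu_{B^*B})\ge c/L$. One of the two pairs therefore attains $c\omega_2(L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
For the lower bounds, apply Theorem~\ref{thm:main}(2) with $\delta=1/(2n)$. The laws of the two samples are within $1/2$ in total variation, so Le Cam's two-point bound applies.

For the upper bounds we may assume $n\ge16$. Let $\hat\nu$ be the empirical measure of the sample. Then $\E\,\Was(\hat\nu,\fde(A,\sigma))\le Cn^{-1/2}$. Choose $(\hat A,\hat\sigma)\in\mathcal P$ to minimize $\Was(\hat\nu,\fde(\hat A,\hat\sigma))$ up to $1/n$. By Markov's inequality,
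\[
\Was\big(\fde(\hat A,\hat\sigma),\fde(A,\sigma)\big)\le n^{-1/4}
\]
outside an event of probability $O(n^{-1/4})$. Now apply Theorem~\ref{thm:main}(1) with $\delta=n^{-1/4}$. Both losses are at most $1$, so the exceptional event contributes $O(n^{-1/4})$, which is $O(\omega_j(\log n))$ for $j=1,2$.
\end{proof}

\end{document}
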